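# The Worst-Case Cost of Choosing Connecting Nodes Locally in a Network of Networks Is the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Network of Networks in which each of several connected, undirected subgraphs is attached to a connected backbone through one connecting node. We ask how much of the diffusion rate is lost when each subgraph must choose this node without knowing the other subgraphs, the backbone, or the coupling strength. We show that the best worst-case loss factor of a deterministic rule is exactly the golden ratio $\varphi=1.618\ldots$. It is attained by choosing the smallest diagonal entry of $(\mathbf L_k-\varphi^{-2}\lambda_2(\mathbf L_k)\mathbf I)^{-1}$, where $\mathbf L_k$ is the subgraph Laplacian. Information centrality has loss factor $2$. The new rule is also optimal, with the same factor, for the mean square gap of stochastic consensus. Here we assume that link activations are i.i.d. in time with a common probability, and that the update matrices are positive semidefinite. Finally, if each subgraph may nominate $m$ candidates, the optimal factor for the diffusion rate is $1.2214\ldots$ for $m=2$ and $1+\Theta(m^{-2})$ in general.

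## I. Introduction

Large networks are often assembled from smaller ones that were designed separately. Vehicle platoons and sensor clusters, for example, have their own internal links and reach one another through gateways. The *Network of Networks* (NoN) model describes such systems by a collection of subgraphs, each attached to a backbone at one connecting node. The choice of these nodes affects how fast diffusion and consensus converge.

Yi, Das, Patterson, Bamieh, and Zhang [1] expanded the diffusion rate of an NoN in the coupling strength $\epsilon$. They showed that the second-order approximation is maximized by taking a node of largest information centrality [2] in each subgraph. This prescription is *local*: a subgraph can follow it before learning what it will be connected to. In their experiments on random graphs, it always found the true optimum.

We ask what locality costs for the exact diffusion rate. Among all rules that see only their own subgraph, and thus among all centrality measures, which one has the best guarantee?

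We show that the best possible guarantee of a deterministic rule is a $1/\varphi$ fraction of the optimal rate, where $\varphi=(1+\sqrt5)/2$. A shifted version of information centrality achieves it for every connected backbone and every $\epsilon$. No rule does better, even on pairs of unweighted subgraphs with $\epsilon$ fixed in advance. Information centrality itself guarantees exactly $1/2$. The shifted rule remains optimal for the mean square gap of stochastic consensus with positive semidefinite updates that are i.i.d. in time. We also characterize the best guarantee for the diffusion rate when each subgraph prepares $m$ possible gateways.

*Related work:* Besides [1], the closest work is that of Mackin and Patterson [3]. They proved that information centrality is exactly optimal for the coherence of an NoN with any backbone, so locality is free for that objective. Aguirre et al. [4] compared high- and low-degree connectors for synchronization, analytically on stars and numerically on other graphs. Grimaldi, Gabrielli, and Villegas [5] study how backbone and subgraph relaxation times combine when the subgraphs are identical and their roots are given. In network games, Sun, Zhao, and Zhou [6] observed that the best bridge node in one network can depend on the other network.

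Other work maximizes algebraic connectivity with full knowledge of the system, by adding edges [7], weighting interlayer links [8], or placing links between two cliques [9]. Diagonal entries of the adjacency resolvent were proposed as a centrality in [10]. We know of no earlier determination of the best guarantee of a local rule for the diffusion rate.

*Outline:* Section II gives the model, and Section III collects background. Section IV analyzes the diffusion rate, and Section V the mean square convergence rate. Section VI concludes. Two technical proofs are in the Appendix.

## II. System Model

### A. Diffusion Dynamics in a Network of Networks

We use the model of [1]. There are $D\ge2$ disjoint, connected, undirected subgraphs $\mathcal G_k$ with positive edge weights, Laplacians $\mathbf L_k$, and $N_k\geq2$ nodes. Let $\mathbf L_{sub}=\mathrm{diag}(\mathbf L_1,\dots,\mathbf L_D)$. The backbone is a connected, undirected, positively weighted graph on $\{1,\dots,D\}$ with Laplacian $\widehat{\mathbf L}$.

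A *selection* $\mathbf s=(s_1,\dots,s_D)$ consists of one node from each subgraph. Placing $\widehat{\mathbf L}$ in the corresponding rows and columns gives the matrix $\mathbf L_{con}(\mathbf s)$. The dynamics are
$$\dot{\mathbf x}=-\mathbf L(\mathbf s)\mathbf x,\qquad \mathbf L(\mathbf s)=\mathbf L_{sub}+\epsilon\mathbf L_{con}(\mathbf s),$$
where $\epsilon>0$ need not be small.

The *diffusion rate* is $\alpha(\mathbf s)=\lambda_2(\mathbf L(\mathbf s))$. We write $T(\mathbf s)=1/\alpha(\mathbf s)$ and $T^*=\min_{\mathbf s}T(\mathbf s)$. If $\mathbf P$ is the orthogonal projection onto $\mathbf 1^\perp$, then $T(\mathbf s)\le\tau$ is equivalent to $\tau\mathbf L(\mathbf s)\succeq\mathbf P$.

**Definition II.1.** A *local rule with $m$ candidates* assigns to every connected weighted graph $\mathcal G$ a nonempty set $S(\mathcal G)$ of at most $m$ of its nodes. Its *loss factor* is the supremum, over all NoNs and all $\epsilon$, of
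$$\min\{T(\mathbf s): s_k\in S(\mathcal G_k)\text{ for all }k\}\,/\,T^*.$$
When $m=1$, we simply speak of a *local rule*.

We place no restriction on the computational cost of a rule.

### B. Consensus in Stochastic Networks

Let $\mathbf B=\beta\mathbf L_{con}(\mathbf s)=\sum_e\mathbf B_e$, where $\beta>0$ and $\mathbf B_e$ is the contribution of backbone edge $e$. The consensus dynamics are
$$\mathbf x(\ell+1)=\mathbf W(\ell)\mathbf x(\ell),\qquad \mathbf W(\ell)=\mathbf I-\mathbf L_{sub}-\sum_e\delta_e(\ell)\mathbf B_e .$$
Each $\delta_e(\ell)$ is Bernoulli with mean $p\in(0,1]$. The vectors $\delta(\ell)$ are i.i.d. in time, but their entries may be arbitrarily correlated. This includes both activation models of [1].

The expected update is $\mathbf I-\mathbf L(\mathbf s)$ with $\epsilon=p\beta$. The second moments of $\mathbf P\mathbf x(\ell)$ evolve under $\mathcal A=\mathbf E[\mathbf W\otimes\mathbf W]$, restricted to $\mathbf 1^\perp\otimes\mathbf 1^\perp$.

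**Definition II.2.** The *mean square gap* is $\gamma(\mathbf s)=1-\rho(\mathcal A)$, where $\rho$ is the spectral radius.

## III. Background on Resolvents and Intervals

Let $\mathcal G$ be a connected graph with Laplacian $\mathbf L$ and orthonormal eigenpairs $(\lambda_j,\mathbf v_j)$, where $0=\lambda_1<\lambda_2\le\cdots$. For $j\ge2$, put $u_j=1/\lambda_j$ and $a_{sj}=u_j\mathbf v_j(s)^2$. Let $t(\mathcal G)=u_2$. For $\tau>t(\mathcal G)$, define
$$\psi_s(\tau)=\sum_{j\ge2}\frac{\mathbf v_j(s)^2}{\tau\lambda_j-1}=\sum_{j\ge2}\frac{a_{sj}}{\tau-u_j},\qquad \psi_{\mathcal G}(\tau)=\min_s\psi_s(\tau).$$
These functions are positive and decreasing. By the Cauchy–Schwarz inequality,
$$\psi_s(\tau)=\max_{\mathbf x\text{ nonconstant}}\frac{(x_s-\mathrm{avg}\,\mathbf x)^2}{\tau\,\mathbf x^T\mathbf L\mathbf x-\|\mathbf P\mathbf x\|^2}.\tag{1}$$

We also use Gallai's theorem on intervals, which follows from the perfection of interval graphs [11]. If a finite family of nonempty real intervals has no $m+1$ pairwise disjoint members, then some set of at most $m$ points meets every member.

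## IV. Analysis

### A. An Exact Test for the Diffusion Rate

We first eliminate the internal modes of the subgraphs. The method is the classical Schur complement, which for identical subgraphs corresponds to the rooted product formula of [12]. Identity (4) below is the series law for resistances used in [3].

**Lemma IV.1.** *Let $t_{\max}=\max_k t(\mathcal G_k)$. Every selection has $T(\mathbf s)\ge t_{\max}$. For $\tau>t_{\max}$, we have $T(\mathbf s)\le\tau$ if and only if*
$$\sum_{k=1}^D q_k^2\Big(\frac1{N_k}-\psi_{s_k}(\tau)\Big)\ge\frac{\mathbf q^T\widehat{\mathbf L}^\dagger\mathbf q}{\epsilon\tau}\quad\text{for all }\mathbf q\in\mathbb R^D,\ \mathbf q\perp\mathbf 1.\tag{2}$$
*For two subgraphs and a backbone edge of weight one, this reads*
$$\psi_{s_1}(\tau)+\psi_{s_2}(\tau)+\frac1{\epsilon\tau}\le\frac1{N_1}+\frac1{N_2}.\tag{3}$$

*Proof:* Let $\mathbf x\perp\mathbf 1$ have blocks $\mathbf x_k$, and put $q_k=\mathbf 1^T\mathbf x_k$. Let $\mathbf z_k$ be $\mathbf L_k^\dagger(\mathbf x_k-q_k\mathbf e_{s_k})$ plus a constant vector, chosen so that $\mathbf z_k(s_k)=\epsilon^{-1}(\widehat{\mathbf L}^\dagger\mathbf q)_k$. Then $\mathbf L(\mathbf s)\mathbf z=\mathbf x$. Writing $\mathbf x_k=(q_k/N_k)\mathbf 1+\sum_{j\ge2}y_{kj}\mathbf v_{kj}$, we obtain
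$$\mathbf x^T\mathbf L(\mathbf s)^\dagger\mathbf x=\mathbf x^T\mathbf z=\frac{\mathbf q^T\widehat{\mathbf L}^\dagger\mathbf q}{\epsilon}+\sum_k\sum_{j\ge2}u_{kj}\big(y_{kj}-q_k\mathbf v_{kj}(s_k)\big)^2.\tag{4}$$
Taking $\mathbf q=\mathbf 0$ gives $T(\mathbf s)\ge t_{\max}$.

The inequality $T(\mathbf s)\le\tau$ holds exactly when (4) never exceeds $\tau\|\mathbf x\|^2=\tau\sum_kq_k^2/N_k+\tau\sum_{k,j}y_{kj}^2$. For $\tau>u$,
$$\min_y\ \big[\tau y^2-u(y-b)^2\big]=-\frac{\tau u\,b^2}{\tau-u}.$$
Minimizing over each $y_{kj}$ and dividing by $\tau$ gives (2). ∎

A planner with full information can therefore compute $T^*$ by bisection, using in (2) a minimizer of $\psi_s(\tau)$ in each subgraph. The difficulty for a local rule is that it does not know $\tau$.

**Corollary IV.2.** *Let $\hat\tau\ge\tau>T(\mathbf s')$, and suppose $\psi_{s_k}(\hat\tau)\le\psi_{s'_k}(\tau)$ for all $k$. Then*
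$$\hat\tau\,\mathbf L_{sub}+\tau\epsilon\,\mathbf L_{con}(\mathbf s)\succeq\mathbf P.$$
*In particular, $T(\mathbf s)\le\hat\tau$.*

*Proof:* Condition (2) holds for $(\mathbf s',\tau,\epsilon)$, so it holds for $(\mathbf s,\hat\tau,\epsilon\tau/\hat\tau)$. ∎

### B. The Golden Rule

**Definition IV.3.** For $0\le\theta<1$, the *$\theta$-rule* chooses a node that minimizes
$$C_\theta(s)=\sum_{j\ge2}\frac{\mathbf v_j(s)^2}{\lambda_j-\theta\lambda_2},$$
with ties broken arbitrarily. The *golden rule* is the case $\theta=\varphi^{-2}=0.381\ldots$.

Since $C_0(s)=\mathbf L^\dagger(s,s)$, the $0$-rule maximizes information centrality. For $\theta>0$, the score $C_\theta(s)$ differs from the $s$th diagonal entry of $(\mathbf L-\theta\lambda_2\mathbf I)^{-1}$ by a constant independent of $s$. The golden rule thus needs one eigenvalue and one matrix inversion.

**Theorem IV.4.** *The loss factor of the $\theta$-rule is at most*
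$$\kappa(\theta)=\max\Big\{2-\theta,\ \frac1{1-\theta}\Big\}.$$
*In particular, the loss factor of the golden rule is at most $\varphi$.*

*Proof:* Fix a subgraph, let $t=t(\mathcal G)$, and let $g$ be the chosen node. Suppose all $u_j$ lie in $[u_0,t]$, where $u_0\ge0$. Define
$$r_\tau(u)=\frac{1-\theta u/t}{\tau-u}.$$
Since $C_\theta(s)=\sum_ja_{sj}/(1-\theta u_j/t)$, the ratio $\psi_s(\tau)/C_\theta(s)$ is a weighted average of the numbers $r_\tau(u_j)$. The function $r_\tau$ is monotone in $u$, so this ratio lies between $r_\tau(u_0)$ and $r_\tau(t)$.

Moreover, $r_\tau(u)$ decreases in $\tau$, and $C_\theta(g)\le C_\theta(s)$ for every $s$. Hence, for $\hat\tau\ge\tau>t$, we have $\psi_g(\hat\tau)\le\psi_{\mathcal G}(\tau)$ whenever
$$r_{\hat\tau}(u_0)\le r_\tau(t)\quad\text{and}\quad r_{\hat\tau}(t)\le r_\tau(u_0).\tag{5}$$

With $u_0=0$ and $\hat\tau=\kappa\tau$, these conditions become
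$$\tau-t\le\kappa(1-\theta)\tau\quad\text{and}\quad t\le(\kappa-1+\theta)\tau.$$
Both hold for $\kappa=\kappa(\theta)$. We apply Corollary IV.2 to an optimal $\mathbf s'$ and let $\tau\downarrow T^*$. At $\theta=\varphi^{-2}$, both terms in $\kappa(\theta)$ equal $\varphi$. ∎

### C. A Lower Bound for All Local Rules

The lower bound comes from subgraphs in which different nodes are best at different time scales. We call a function
$$f(\tau)=\frac A\tau+\frac B{\tau-1},\qquad \tau>1,$$
a *profile* if $A,B\ge0$ and $A+B>0$.

**Definition IV.5.** For $c\ge1$, an *$(m,c)$-conflict* consists of profiles $f_0,\dots,f_m$ and points $\tau_0,\dots,\tau_m>1$ such that
$$f_i(c\tau_j)>f_j(\tau_j)\quad\text{for all }i\ne j.$$

**Lemma IV.6.** *Suppose an $(m,c)$-conflict exists, and fix $\epsilon>0$. There are an unweighted graph $\mathcal H$ and $m+1$ NoNs, each joining $\mathcal H$ to an unweighted complete graph by a backbone edge of weight one, such that each node of $\mathcal H$ gives $T\le cT^*$ in at most one of these NoNs. Consequently, every local rule with $m$ candidates has loss factor greater than $c$.*

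*Proof:* The conflict inequalities are strict, so we may assume that all coefficients $A_i,B_i$ are positive rationals.

We first build a weighted graph $\mathcal H_n$. It has a core of $M=n^2$ nodes and disjoint cliques $Q_0,\dots,Q_m$. The clique $Q_i$ has $n_i=\lceil n/B_i\rceil$ nodes and edge weights $w_i=B_i/A_i$. Every pair of nodes with at least one member in the core is joined with weight $1/M$. Let $F=\sum_in_i$ and $\mu=1+F/M$.

The space $\mathbf 1^\perp$ is the orthogonal sum of the following spaces of Laplacian eigenvectors:

- vectors supported on $Q_i$, with eigenvalue $1+n_iw_i$;
- vectors that vanish on the core and are constant on each clique, with eigenvalue $1$;
- vectors that are constant outside the core, with eigenvalue $\mu$.

Thus $t(\mathcal H_n)=1$, and for $s\in Q_i$,
$$\psi_s(\tau)=\frac{1-1/n_i}{\tau(1+n_iw_i)-1}+\frac{1/n_i-1/F}{\tau-1}+\frac{1/F-1/(M+F)}{\tau\mu-1}.\tag{6}$$
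As $n\to\infty$, this gives $n\psi_s(\tau)\to f_i(\tau)$. For a core node, $\psi_s(\tau)\to1/(\tau-1)$, so $n\psi_s(\tau)\to\infty$.

Choose $y_j$ with $f_j(\tau_j)<y_j<\min_{i\ne j}f_i(c\tau_j)$. Fix a large $n$ and put $Y_j=y_j/n$. Then $Y_j>1/(M+F)$, and for some $\eta>0$ and all $j$,
$$\psi_s(\tau_j)<Y_j\quad(s\in Q_j),\qquad\psi_s(c\tau_j)>Y_j+2\eta\quad(s\notin Q_j).\tag{7}$$

We now remove the weights. Apply Lemma A.1 of the Appendix to $\mathcal H_n$, this $\eta$, and the points $\tau_j,c\tau_j$. It gives unweighted graphs $\mathcal H^R$, with functions $\psi^R_z$, and time scales $h=R^3/K$ with $K$ fixed.

In the $j$th NoN, join $\mathcal H^R$ to a complete graph on
$$N_2=\Big\lceil R^2\big/\big(Y_j-\tfrac1{M+F}\big)\Big\rceil$$
nodes. As $R\to\infty$, we have $R^2(1/N_1+1/N_2)\to Y_j$ and $R^2/(\epsilon h)\to0$. In the complete graph, $R^2\psi_{s_2}(h\tau)\le R^2/(h\tau N_2-1)\to0$.

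Let $\tau\in\{\tau_j,c\tau_j\}$. For large $R$ we have $h\tau>t_{\max}$. By (3), a node $z$ of $\mathcal H^R$ gives $T\le h\tau$ exactly when
$$R^2\psi^R_z(h\tau)\le Y_j+o(1),$$
where the error does not depend on $z$.

By (7) and Lemma A.1, for large $R$ the $j$th NoN has $T^*\le h\tau_j$. Also, $z$ gives $T>ch\tau_j$ unless the node $a(z)$ of Lemma A.1 lies in $Q_j$. This happens for at most one $j$. ∎

**Theorem IV.7.** *The smallest loss factor of a local rule is $\varphi$, and the golden rule attains it. The lower bound holds for every fixed $\epsilon>0$, even on NoNs with two unweighted subgraphs.*

*Proof:* Let $1<c<\varphi$, $f_0(\tau)=\varphi/\tau$, and $f_1(\tau)=1/(\tau-1)$. Since $1/(c-1)>\varphi$, we have $f_1(c\tau_0)>f_0(\tau_0)$ for $\tau_0$ near $1$. Since $\varphi/c>1$, we have $f_0(c\tau_1)>f_1(\tau_1)$ for large $\tau_1$. This is a $(1,c)$-conflict, so the result follows from Lemma IV.6 and Theorem IV.4. ∎

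The graphs in the lower bound grow as $\epsilon$ decreases. The theorem is therefore consistent with the expansion in [1], where the subgraphs are fixed.

### D. Analytical Example

The graph $\mathcal H_n$ with two cliques also determines the loss of every $\theta$-rule.

**Corollary IV.8.** *The $\theta$-rule has loss factor exactly $\kappa(\theta)$. Thus information centrality has loss factor $2$, and $\varphi^{-2}$ is the only optimal value of $\theta$.*

*Proof:* Take $(A_0,B_0)=(A,\zeta)$ and $(A_1,B_1)=(\zeta,1)$. The decomposition behind (6) gives $nC_\theta\to A_i+B_i/(1-\theta)$ on $Q_i$, and $nC_\theta\to\infty$ on the core.

Join $\mathcal H_n$ to a complete graph with $\lceil n/y\rceil$ nodes and edge weights $n$, using $\epsilon=n^2$. Then (3) becomes $n\psi_s(\tau)\le y+o(1)$. Suppose the rule chooses $Q_i$ and $f_i(c\tau)>f_{1-i}(\tau)$ for some $\tau>1$ and $c>1$. Taking $y$ between these two values shows that the loss exceeds $c$.

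At $\zeta=0$, the limiting scores give two cases.

- If $c<A<1/(1-\theta)$, the rule chooses $Q_0$, and $f_0(c\tau)>f_1(\tau)$ for large $\tau$.
- If $A>1/(1-\theta)$ and $c<1+1/A$, it chooses $Q_1$, and $f_1(c\tau)>f_0(\tau)$ for $\tau$ near $1$.

These strict inequalities persist for small $\zeta>0$. Letting $A\to1/(1-\theta)$ from each side gives the two terms of $\kappa(\theta)$. ∎

### E. Rules with Several Candidates

Conflicts turn out to be the only obstruction for every $m$. Let $c_m$ be the supremum of the $c$ for which an $(m,c)$-conflict exists.

**Theorem IV.9.** *The smallest loss factor of a local rule with $m$ candidates is $c_m$. We have $c_1=\varphi$, and $c_2=1.2214\ldots$ is the root greater than $1$ of*
$$c(c^2-1)(3c-2)=1.$$
*For all $m\ge1$,*
$$\frac1{9m^2}\le\ln c_m\le\frac{54}{m^2}.$$

*Proof:* The value of $c_2$ and the bounds on $c_m$ are proved in Appendix B. Lemma IV.6 shows that no rule has loss factor below $c_m$. It remains to attain $c=c_m$, after which $c_1=\varphi$ follows from Theorem IV.7.

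No $(m,c_m)$-conflict exists, since its strict inequalities would persist for a larger $c$. We show that every graph $\mathcal G$ has a set $S$ of at most $m$ nodes with
$$\min_{s\in S}\psi_s(c\tau)\le\psi_{\mathcal G}(\tau)\quad\text{for all }\tau>t(\mathcal G).\tag{8}$$
Corollary IV.2 with $\tau\downarrow T^*$ then completes the proof. Scale the weights so that $t(\mathcal G)=1$.

For $u\in[0,1]$ and $\sigma,\tau>1$, write $\tau-u=(1-u)\tau+u(\tau-1)$, and likewise for $\sigma$. The Cauchy–Schwarz inequality gives
$$\frac1{\tau-u}\le\frac1{(\sigma-u)^2}\left(\frac{(1-u)\sigma^2}{\tau}+\frac{u(\sigma-1)^2}{\tau-1}\right),$$
with equality at $\tau=\sigma$. Let $s(\sigma)$ minimize $\psi_s(\sigma)$. Applying this inequality to each term of $\psi_{s(\sigma)}$ gives a profile $f_\sigma$ with
$$f_\sigma\ge\psi_{s(\sigma)}\ge\psi_{\mathcal G},\qquad f_\sigma(\sigma)=\psi_{\mathcal G}(\sigma).$$

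For $\sigma<\sigma'$, the function $\tau\mapsto\tau(f_\sigma(\tau)-f_{\sigma'}(\tau))$ is affine in $1/(\tau-1)$. It is nonpositive at $\sigma$ and nonnegative at $\sigma'$, so it is nondecreasing. Hence, for fixed $x$, the map $\sigma\mapsto f_\sigma(x)$ is nonincreasing on $(1,x]$ and nondecreasing on $[x,\infty)$. It follows that
$$I_\tau=\{\sigma>1:f_\sigma(c\tau)\le\psi_{\mathcal G}(\tau)\}$$
is an interval, and it contains $\tau$.

If $I_{\tau_0},\dots,I_{\tau_m}$ were pairwise disjoint, then $\tau_i\notin I_{\tau_j}$ for $i\ne j$. This says $f_{\tau_i}(c\tau_j)>f_{\tau_j}(\tau_j)$, which is a conflict.

Suppose now that each nonempty set $S$ of at most $m$ nodes violates (8) at some $\tau_S$. By Gallai's theorem, there are points $\sigma_1,\dots,\sigma_m$ that meet all of the finitely many intervals $I_{\tau_S}$. The set $S=\{s(\sigma_1),\dots,s(\sigma_m)\}$ then satisfies the inequality in (8) at $\tau_S$, a contradiction. ∎

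A second candidate thus raises the guarantee from about $62\%$ to about $82\%$ of the optimal rate. The order $m^{-2}$ parallels the error of polygonal approximation of convex curves [13].

## V. Analysis of the Mean Square Convergence Rate

In this section $\epsilon=p\beta$, and we add a step-size condition that is not imposed in [1].

**Assumption V.1.** For every selection, $\mathbf L_{on}:=\mathbf L_{sub}+\mathbf B\preceq\mathbf I$.

This makes every update matrix positive semidefinite. It holds if each node keeps at least half of the weight on its own state when all links are active.

**Lemma V.2.** *Under Assumption V.1, if $\omega\mathbf L(\mathbf s)\succeq\mathbf P+\mathbf L_{on}$, then $\gamma(\mathbf s)\ge2/\omega$. Moreover,*
$$T(\mathbf s)+\frac12\le\frac2{\gamma(\mathbf s)}\le T(\mathbf s)+\frac1p.\tag{9}$$

*Proof:* Restrict all matrices to $\mathbf 1^\perp$. Write $\mathbf L=\mathbf L(\mathbf s)$ and $\mathbf L_\delta=\mathbf I-\mathbf W$. Since $0\preceq\mathbf L_\delta\preceq\mathbf L_{on}$,
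$$\mathbf L_\delta\otimes\mathbf L_\delta\preceq\tfrac12(\mathbf L_\delta\otimes\mathbf L_{on}+\mathbf L_{on}\otimes\mathbf L_\delta).$$
Let $\mathbf M=\mathbf I-\mathbf L_{on}/2$. Assumption V.1 gives $0\prec\mathbf M^{-1}\preceq\mathbf I+\mathbf L_{on}\preceq\omega\mathbf L$. Taking expectations,
$$\mathbf I-\mathcal A\succeq\mathbf L\otimes\mathbf M+\mathbf M\otimes\mathbf L\succeq\frac1\omega(\mathbf M^{-1}\otimes\mathbf M+\mathbf M\otimes\mathbf M^{-1})\succeq\frac2\omega\mathbf I.$$
The last step holds because the two summands are positive definite and inverse to each other. Since $\mathcal A\succeq0$, we obtain $\gamma\ge2/\omega$.

The upper bound in (9) follows from $T\mathbf L\succeq\mathbf P$ and $\mathbf L/p\succeq\mathbf L_{on}$. For the lower bound, let $\mathbf v$ be a unit eigenvector for $\alpha=1/T$. Then $\rho(\mathcal A)\ge\mathbf E[(\mathbf v^T\mathbf W\mathbf v)^2]\ge(1-\alpha)^2$, so $\gamma\le2\alpha-\alpha^2\le2/(T+\frac12)$. ∎

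Combining (9) with Theorem IV.4 would leave an error term depending on $p$. The matrix inequality of Corollary IV.2 removes it.

**Theorem V.3.** *Under Assumption V.1, the selection $\mathbf g$ of the golden rule satisfies*
$$\gamma(\mathbf g)\ge\varphi^{-1}\max_{\mathbf s}\gamma(\mathbf s).$$
*For each fixed $p\in(0,1]$, no local rule guarantees a larger fraction.*

*Proof:* Fix a selection $\mathbf s'$ and $\tau>T(\mathbf s')$. Take a nonzero $\mathbf x\perp\mathbf 1$ that is constant on each subgraph. The matrix $\mathbf B\preceq\mathbf I$ is supported on the connecting nodes, and $N_k\ge2$. Hence $\mathbf x^T\mathbf L(\mathbf s')\mathbf x\le p\|\mathbf x\|^2/2$, and so $\tau p\ge2$.

Put $\hat\tau=\varphi\tau-\varphi^{-2}\ge\tau$. Since $\mathbf L_k\preceq\mathbf I$, in each subgraph we have $t\ge1$ and may take $u_0=1$ in (5). The two conditions become
$$(\varphi^2t-1)(\tau-t)\le\varphi t(\hat\tau-1),\qquad \varphi t(\tau-1)\le(\varphi^2t-1)(\hat\tau-t).$$
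The right side minus the left side equals, respectively,
$$\tau-t+\varphi t(\varphi t-1-\varphi^{-2})\quad\text{and}\quad\varphi^{-2}+\varphi(\varphi t-1)(\tau-t).$$
Both are positive. Corollary IV.2 therefore gives $\hat\tau\mathbf L_{sub}+\tau p\mathbf B\succeq\mathbf P$ for the selection $\mathbf g$.

Let $\omega=\varphi(\tau+\frac12)$. Then $\omega\ge\hat\tau+1$. Also $\omega p\ge\tau p+1$, because $\tau p\ge2$. Thus $\omega\mathbf L(\mathbf g)\succeq\mathbf P+\mathbf L_{on}$. Applying Lemma V.2 and letting $\tau\downarrow T(\mathbf s')$ gives
$$\frac2{\gamma(\mathbf g)}\le\varphi\Big(T(\mathbf s')+\frac12\Big)\le\frac{2\varphi}{\gamma(\mathbf s')}.$$

For optimality, let $1<c<\varphi$ and take the two NoNs of Lemma IV.6 with $\beta=1$ and $\epsilon=p$. Multiply $\beta$ and all subgraph weights by $\zeta$. Assumption V.1 holds for small $\zeta>0$. By (9), $2\zeta/\gamma(\mathbf s)$ tends to the original $T(\mathbf s)$ as $\zeta\to0$, for every selection. For small $\zeta$, every node of the scaled graph $\mathcal H$ therefore loses more than a factor $c$ in one of the two NoNs. ∎

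## VI. Conclusion

A subgraph that chooses its connecting node deterministically, from its own topology, can guarantee exactly a $1/\varphi$ fraction of the best diffusion rate. An optimal rule is information centrality with the Laplacian shifted by $\varphi^{-2}$ times its spectral gap. Under Assumption V.1, the same holds for the mean square gap. With $m$ candidates per subgraph, the relative loss in diffusion rate is of order $m^{-2}$.

Our lower bounds use deterministic rules and subgraphs of very different sizes. The optimal constants for randomized rules, and for equally sized subgraphs, remain open.

## Appendix

### A. Removing the Edge Weights

Let $\mathcal G$ be a connected graph with node set $\mathcal V$, Laplacian $\mathbf L$, and rational weights. Let $K$ be a common multiple of their denominators, and let $R\ge2$. We form an unweighted graph $\mathcal G^R$ by replacing each edge of weight $w$ with $Kw$ internally disjoint paths of length $R$, and attaching $R^2$ leaves to each node of $\mathcal V$. It has $|\mathcal V|R^2+O(R)$ nodes. Put $h=R^3/K$.

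**Lemma A.1.** *Let $\mathcal T\subset(t(\mathcal G),\infty)$ be finite, and let $\eta>0$. There is a $K$ for which, as $R\to\infty$,*
$$t(\mathcal G^R)/h\to t(\mathcal G),\qquad R^2\psi^R_a(h\tau)\to\psi_a(\tau)\quad(a\in\mathcal V,\ \tau\in\mathcal T).$$
*Moreover, for large $R$, each node $z$ of $\mathcal G^R$ has a node $a(z)\in\mathcal V$ such that $R^2\psi^R_z(h\tau)\ge\psi_{a(z)}(\tau)-\eta$ for all $\tau\in\mathcal T$.*

*Proof:* For a vector $\mathbf x$ on $\mathcal G^R$, let $\mathbf x_0$ be its restriction to $\mathcal V$, and let $\mathcal E(\mathbf x)=(R/K)\,\mathbf x^T\mathbf L^R\mathbf x$. Then $\mathcal E(\mathbf x)\ge\mathbf x_0^T\mathbf L\mathbf x_0$. Equality holds for the harmonic extension of $\mathbf x_0$, which is linear along paths and copies each value to the adjacent leaves.

Fix $K$, and normalize $\mathcal E(\mathbf x)=1$ and $\mathrm{avg}\,\mathbf x_0=0$. The diameter is $O(R)$ and $\mathbf x^T\mathbf L^R\mathbf x=K/R$, so Cauchy–Schwarz gives $\|\mathbf x\|_\infty=O(1)$. It also shows that the absolute differences across leaf edges sum to $O(\sqrt R)$. Only $O(R)$ nodes are not leaves. Thus, uniformly in $\mathbf x$,
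$$\mathrm{avg}\,\mathbf x=O(1/R),\qquad R^{-2}\|\mathbf P\mathbf x\|^2=\|\mathbf x_0\|^2+O(1/R).$$
The maximum of $\|\mathbf x_0\|^2$ over normalized vectors is $t(\mathcal G)$, which proves the first limit. By (1), uniformly in $z$,
$$R^2\psi^R_z(h\tau)=\max_{\mathbf x\text{ normalized}}\frac{x_z^2}{\tau-\|\mathbf x_0\|^2}+O(1/R).\tag{10}$$
For $z=a\in\mathcal V$, this maximum equals $\psi_a(\tau)$, which proves the second limit.

Suppose $z$ is a leaf of $a$, or lies within $\zeta R$ steps of $a$ along a path. The harmonic extension of a maximizer for $\psi_a(\tau)$ shows that the maximum in (10) is at least $\psi_a(\tau)-O(\zeta)$. The constant depends only on $\mathcal G$ and $\mathcal T$. Fix $\zeta\in(0,1/2)$ so that this error is at most $\eta/2$, and set $a(z)=a$.

Every other $z$ lies at position $\xi R$ on a path, with $\zeta\le\xi\le1-\zeta$. Take the normalized tent function on that path with its peak at $z$. It has $\mathbf x_0=\mathbf 0$ and $x_z^2=K\xi(1-\xi)$. The maximum in (10) is then at least $K\zeta(1-\zeta)/\tau$. We choose $K$ so large that this exceeds $\psi_a(\tau)$ for all $a\in\mathcal V$ and $\tau\in\mathcal T$, and let $a(z)$ be arbitrary. ∎

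### B. Evaluation of the Constants $c_m$

Every profile is a positive multiple of
$$g_b(\tau)=\frac1\tau\Big(1+\frac b{\tau-1}\Big),\qquad b=\frac B{A+B}\in[0,1].$$

**Lemma B.1.** *An $(m,c)$-conflict exists if and only if there are $1<\tau_0<\dots<\tau_m$ and $0\le b_0<\dots<b_m\le1$ such that consecutive pairs $(b,\tau)$, $(b',\tau')$ satisfy*
$$\Big(1+\frac b{c\tau'-1}\Big)\Big(1+\frac{b'}{c\tau-1}\Big)>c^2\Big(1+\frac b{\tau-1}\Big)\Big(1+\frac{b'}{\tau'-1}\Big).\tag{11}$$

*Proof:* Inequality (11) says $g_b(c\tau')g_{b'}(c\tau)>g_b(\tau)g_{b'}(\tau')$. Given a conflict, we order its points and obtain (11) by multiplying two conflict inequalities. Profiles decrease, so (11) also holds with $c=1$. It then reads $(b'-b)\big(\frac1{\tau-1}-\frac1{\tau'-1}\big)>0$, which gives the strict orderings.

Conversely, (11) lets us choose positive multiples $f_i$ of $g_{b_i}$, one after another, so that
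$$f_{i+1}(c\tau_i)>f_i(\tau_i),\qquad f_i(c\tau_{i+1})>f_{i+1}(\tau_{i+1}).$$
The ratio $f_{i+1}/f_i$ is decreasing. It is greater than $1$ at $c\tau_i$ and less than $1$ at $c\tau_{i+1}$. Hence $f_i(c\tau_j)$ grows as $i$ moves away from $j$, and the remaining conflict inequalities follow. ∎

Below we assume $c>1$.

*1) The case $m=2$:* Let $(b,\tau)=(b_1,\tau_1)$ and $z=1+b/(\tau-1)$. In (11), the first factor on the left is at most either bracket on the right. Using $\tau_0>1$ for the first step and $b_2\le1$ for the second, we get
$$c^2z<1+\frac b{c-1},\qquad c^2z<1+\frac1{c\tau-1}.\tag{12}$$
Conversely, (12) with $0<b<1$ gives a conflict: take $b_0=0$, $b_2=1$, $\tau_0$ near $1$, and $\tau_2$ large.

With $Z=c^2z-1>0$, the conditions (12) read
$$b>(c-1)Z,\qquad \tau<\frac{1+Z}{cZ}.$$
Since $b=(Z+1-c^2)(\tau-1)/c^2$, they imply
$$(c-1)(1+c^3)Z^2-\big(1+(c-1)(c^2-1)\big)Z+c^2-1<0.$$
The discriminant of this quadratic is $c^2[1-c(c^2-1)(3c-2)]$. A conflict therefore requires $c(c^2-1)(3c-2)<1$, and the left side increases for $c\ge1$.

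At the root $c=1.2214\ldots$, the quadratic has a double zero $Z\approx0.887$. The values $b=(c-1)Z\approx0.196$ and $\tau=(1+Z)/(cZ)\approx1.74$ give equality in both parts of (12). For the same $b,\tau$ and any smaller $c>1$, both inequalities hold strictly. This determines $c_2$.

*2) Lower bound:* Put $w=1/(\tau-1)$. If $w\le1$, then $c\tau-1\le c^2(\tau-1)$, and so
$$1+\frac b{c\tau-1}\ge1+\frac{bw}{c^2}\ge\frac{1+bw}c.$$
Thus, for $w'<w\le1$, inequality (11) holds whenever
$$c^4<1+\frac{(b'-b)(w-w')}{(1+bw)(1+b'w')}.$$
Take $b_i=i/m$ and $w_i=1-i/m$, with $w_m$ replaced by a sufficiently small positive number. Since $b_iw_i\le1/4$, every $c$ with $c^4<1+16/(25m^2)$ admits a conflict. By concavity of the logarithm,
$$\ln c_m\ge\frac{\ln(41/25)}{4m^2}>\frac1{9m^2}.$$

*3) Upper bound:* Let $\nu=\ln c$. With $v=\xi-1$, define
$$S_b(\xi)=-\frac{\xi g_b'(\xi)}{g_b(\xi)}=1+\frac{b\xi}{v(v+b)}.$$
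This function is positive, nonincreasing in $\xi$, and increasing in $b$. Taking logarithms in (11) gives
$$\int_{c\tau}^{\tau'}S_{b'}\frac{d\xi}\xi>\int_\tau^{c\tau'}S_b\frac{d\xi}\xi.$$
In particular, $\tau'>c\tau$ and $\int_{c\tau}^{\tau'}(S_{b'}-S_b)\,d\xi/\xi>\nu S_b(c\tau)$. We also have
$$S_{b'}-S_b=\frac{\xi(b'-b)}{(v+b)(v+b')},\qquad S_b\ge\frac{v^2+b}{v(v+b)}.$$
Therefore
$$\nu<\int_{c\tau}^{\tau'}\frac{S_{b'}-S_b}{S_b}\frac{d\xi}\xi\le(b'-b)\int_{\tau-1}^{\tau'-1}\frac{dv}{v^2+b}.\tag{13}$$

Call a step *short* if $b'\le8b$. For such a step, $b>0$ and $b'-b\le7b^{2/3}(b'^{1/3}-b^{1/3})$. Since $v^2+b\ge b^{2/3}\max\{v^{2/3},v^2\}$, inequality (13) gives
$$\nu<7\,(b'^{1/3}-b^{1/3})\int_{\tau-1}^{\tau'-1}\min\{v^{-2/3},v^{-2}\}\,dv.$$
Over all steps, the increments of $b^{1/3}$ sum to at most $1$, and the integrals sum to at most $4$. Taking square roots and applying Cauchy–Schwarz shows that there are at most $\sqrt{28/\nu}$ short steps.

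The first inequality of (12) holds for every $m$ and gives $b_1>(c-1)(c^2-1)>\nu^2$. The number of steps that are not short is thus at most
$$1+\log_8\nu^{-2}\le1+\frac4{\ln8}(\nu^{-1/2}-1)\le\frac2{\sqrt\nu}.$$
Hence $m\le(\sqrt{28}+2)/\sqrt\nu$, and $\ln c_m\le54/m^2$. ∎
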